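# The worst-case capacity of dense associative memory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Zhang and Mao bounded the number of random messages that a dense associative memory (DAM) with $N$ neurons and degree $n$ can recover in one update from a randomly corrupted probe. We study the stronger requirement that every probe within distance $\delta N$ of every message is corrected in $k$ synchronous updates. Fix $n\ge3$, $k\ge1$ and $\delta>0$ below a critical radius $\delta_n\in(1/6,1/4)$. We prove that the capacity has order
$$N^{\,n-1-1/(2^k-1)}(\ln N)^{-(2^{k-1}-1)/(2^k-1)}.$$
Unless $(n,k)=(3,1)$, the threshold is sharp, and we express its exact constant through a spin-glass ground-state energy. For $\delta>\delta_n$ the one-step capacity is bounded. For $\delta<\delta_n$, fixed $\eta>0$, and between $N^{3/2}$ and $(1-\eta)N^{n-1}/(2(2n-3)!!\ln N)$ messages, we also confine the worst-case retrieval time of a given message to two consecutive integers, with high probability.

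**Keywords:** Hopfield network; DAM networks; Capacity; Attraction radius

## 1. Introduction

A Hopfield network [1] keeps $M$ messages $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ in the pairwise couplings of $N$ neurons. A message is read by setting the neurons to a nearby probe and repeatedly applying an update rule $T$. D. Krotov and J. J. Hopfield [2] replaced the quadratic energy of this network by one of degree $n$. The resulting dense associative memory (DAM) holds on the order of $N^{n-1}/\ln N$ random messages as fixed points.

H. Bao, R. Zhang and Y. Mao [3] asked how much of this capacity survives when a message must have an attraction radius $\delta$. Their Theorem 1 places the one-step capacity between
$$\frac{(1-2\delta)^{2(n-1)}N^{n-1}}{-\ln(2\pi\varepsilon^2)\,(2n-3)!!}\qquad\text{and}\qquad\frac{(1-2\delta)^{2(n-1)}N^{n-1}}{2(2n-3)!!},\tag{1}$$
where $\varepsilon$ is an error tolerance. Three matters remain open there. First, the errors in the probe are random, so nothing is guaranteed for the whole ball of radius $\delta N$. Second, the bounds differ by a factor of order $\ln N$ at the tolerance $\varepsilon=1/N$ used in [3]. Third, retrieval in several steps is only simulated.

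In this paper we require correction of the whole ball around every message, and we obtain matching bounds for each fixed number $k$ of updates. We assume $n\ge3$ and $\delta<\delta_n$, a range that contains $(0,1/6]$ and is optimal for one update, apart from its endpoint.

The answer differs from (1) by a power of $N$. One update supports only order $N^{n-2}$ messages. Up to logarithms, two updates support $N^{n-4/3}$ and three support $N^{n-8/7}$. Theorem 1 gives the leading constant in every case except $(n,k)=(3,1)$.

Theorem 2 lets the number of updates grow. A given message then attracts its whole ball at loads that exceed the lower bound in (1), at $\varepsilon=1/N$, by any factor smaller than $(1-2\delta)^{-2(n-1)}$. At these loads the slowest probe needs $\log_2(\ln N/\ln\ln N)+O(1)$ updates.

The lemmas are proved in the appendices.

## 2. Dense associative memory and capacity definition

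### 2.1. DAM networks

Fix $n\ge3$ and put
$$d=n-1,\qquad \nu=(2n-3)!!,\qquad b=\frac{d^2}{2d-1},\qquad \alpha=\frac{\nu M}{N^d}.$$
The energy of a state $\sigma\in\{\pm1\}^N$ is $-\sum_\mu\langle\xi^\mu,\sigma\rangle^n$. As in [3], all neurons are updated at once, and each takes the value of lower energy given the others. Thus $T_i(\sigma)=\operatorname{sign}h_i(\sigma)$, where
$$h_i(\sigma)=N^{-d}\sum_\mu\xi_i^\mu\,P\Big(\sum_{j\ne i}\xi_j^\mu\sigma_j\Big),\qquad P(x)=\frac{(x+1)^n-(x-1)^n}{2n}.\tag{2}$$
Ties may be broken by any fixed rule. The polynomial $P$ is monic of degree $d$, is even or odd, has nonnegative coefficients, and satisfies $|P(x)|\le(|x|+1)^d$.

### 2.2. Definition of capacity

The messages are independent and uniform on $\{\pm1\}^N$. A message $\xi$ is **$(\delta,k)$-attracting** if $T(\xi)=\xi$ and $T^k(\sigma)=\xi$ for every $\sigma$ within Hamming distance $\delta N$ of $\xi$.

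Fix $\varepsilon\in(0,1/2)$. The **worst-case $k$-step $\delta$-capacity** $\widehat C^{(k)}_\delta$ is the largest $M$ for which all messages are $(\delta,k)$-attracting with probability at least $1-\varepsilon$. Our upper bounds use only one message, so Theorem 1 also holds if only a given message must be attracting.

We write *whp* for probability $1-o(1)$, and *wop* for probability $1-O(N^{-K})$ for every $K$. An estimate containing $o(1)$ holds wop if it does so with each fixed positive error allowance. Constants $c,C>0$ do not depend on $N$ or $M$.

### 2.3. Two constants

The first constant describes how far a probe can lean towards other messages. With $z$ uniform on $\{\pm1\}^J$, let
$$W(\delta)=\sup\Big\{\sum_{\mu=1}^J\big|2\,\mathbb E[p(z)z_\mu]\big|^d:\ J\ge1,\ p:\{\pm1\}^J\to[0,1],\ \mathbb Ep\le\delta\Big\},$$
$$\delta_n=\sup\{\delta\in(0,1/4):W(\delta)<(1-2\delta)^d\}.$$

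The second constant also accounts for the many messages with small overlap. Let $\kappa(q)=\mathbb E[y^dy'^d]/\nu$ for standard Gaussians $y,y'$ with correlation $q$. This polynomial has nonnegative coefficients, with $\kappa(1)=1$ and $\kappa'(1)=b$. Let $\mathcal H_N$ be the centered Gaussian process on $\{\pm1\}^N$ with covariance $N\kappa(\langle\sigma,\sigma'\rangle/N)$.

For a set $E$ of neurons, let $\sigma_E$ equal $-1$ on $E$ and $+1$ elsewhere. Take independent uniform sign vectors $\zeta^\mu$, independent of $\mathcal H_N$. For $\beta\ge0$ and $x\in[0,1]^J$, set
$$a_N(\beta,x)=\mathbb E\max_{|E|\le\delta N}\Big[\beta\mathcal H_N(\sigma_E)+d\sum_{\mu\le J}x_\mu^{d-1}\langle\zeta^\mu,\sigma_E\rangle\Big],\tag{3}$$
$$\mathcal E(\beta,x)=\lim_{N\to\infty}\frac{a_N(\beta,x)}N,\qquad G(\beta)=\sup_{J,x}\Big[\mathcal E(\beta,x)-(d-1)\sum_\mu x_\mu^d\Big].$$

**Lemma 1.** *Let $0<\delta<1/4$.*

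*(a) The limit $\mathcal E$ exists and equals $\sup_Na_N/N$. For each fixed $\theta\in(0,\delta)$, it is unchanged if (3) is restricted to the shell $(\delta-\theta)N\le|E|\le\delta N$.*

*(b) $G(0)=W(\delta)$, and $2(2\delta)^d\le W(\delta)\le2\ln(1/\delta)(2\delta)^d$. Hence $1/6<\delta_n<1/4$, and $\delta_n\to1/4$ as $n\to\infty$.*

*(c) If $\delta<\delta_n$, the equation $G(\beta)=(1-2\delta)^d$ has a unique positive root, denoted by $\beta_\delta$.*

## 3. Capacity Theorem and Proof

**Theorem 1.** *Fix $n\ge3$, $k\ge1$ and $\delta\in(0,1/2)$, and let $N\to\infty$.*

*(i) If $\delta<\delta_n$ and $(n,k)\ne(3,1)$, then $\widehat C^{(k)}_\delta=(1+o(1))M_k$, where*
$$M_k=\frac{N^{n-1}}{(2n-3)!!}\left[\frac{\beta_\delta^{2^k}}{N}\prod_{t=1}^{k-1}\left(\frac{2^k-1}{8b\,(2^t-1)\ln N}\right)^{2^{k-1-t}}\right]^{1/(2^k-1)}.\tag{4}$$
*More precisely, fix $\eta\in(0,1)$. If $N^{3/2}\le M\le(1-\eta)M_k$, then whp all messages are $(\delta,k)$-attracting. If $M\ge(1+\eta)M_k$, then whp a given message is not.*

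*(ii) If $n=3$ and $\delta<\delta_3$, then $\widehat C^{(1)}_\delta=\Theta(N)$.*

*(iii) If $\delta>\delta_n$, then $\widehat C^{(1)}_\delta=O(1)$.*

**Theorem 2.** *Fix $n\ge3$, $0<\delta<\delta_n$ and $\eta\in(0,1)$, and suppose that*
$$N^{3/2}\le M\le\frac{(1-\eta)N^{n-1}}{2(2n-3)!!\ln N}.$$
*Let $\tau$ be the least $k$ for which a given message is $(\delta,k)$-attracting. Then whp*
$$t_*-o(1)\le\tau\le t_*+1+o(1),\qquad t_*=\log_2\Big(1+\frac{\ln N}{\ln(1/\alpha)}\Big).$$

### 3.1. The effect of one update

Changing signs coordinate by coordinate, we may take the target to be $(1,\dots,1)$. From now on $\xi^1,\dots,\xi^M$ denote the other messages; this shift of $M$ by one affects no estimate.

We identify a state $\sigma_E$ with its error set $E$, and write $\mathcal T(E)$ for the error set of $T(\sigma_E)$. Put $m(E)=1-2|E|/N$ and $m_\mu(E)=\langle\xi^\mu,\sigma_E\rangle/N$. Then
$$h_i(E)=m(E)^d+g_i(E)+O(1/N),$$
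where $g_i(E)$ is the contribution of the other messages to (2).

In this subsection we assume $M\ge N^{3/2}$ and $\alpha\to0$. Put
$$\omega=\max\Big(\sqrt\alpha,\frac1{\ln N}\Big),\qquad r_1=\frac{\alpha N}{\beta_\delta^2},\qquad\phi(r)=\frac{8b\,\alpha r^2}{N}\ln\frac Nr,\qquad\phi(0)=0.$$
We also need the sets
$$V_\gamma=\{i:|g_i(\emptyset)|>\gamma\},\qquad A_J=\{i:\xi^1_i=\dots=\xi_i^J=-1\}.$$

The set $V_\gamma$ is small. Wop every message has overlap at most $(\ln N)/\sqrt N$ with the target. After truncating the overlaps at this level, $g_i(\emptyset)$ is a sum of independent symmetric terms bounded by $N^{-1/2}$, with total variance $(1+o(1))\alpha$. For fixed $\gamma\in(0,1)$ and every $K$, Bernstein's inequality gives
$$\mathbb E|V_\gamma|\le2N\exp\Big(-\frac{\gamma^2}{(2+o(1))\alpha+N^{-1/2}}\Big)+O(N^{-K}).\tag{5}$$

The next two lemmas bound the number of errors after an update. They also show that an error set of nearly maximal size can be prescribed in advance.

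**Lemma 2 (first update).** *Let $\delta<\delta_n$ and $\Delta_0=(1-2\delta)^d-W(\delta)$. Fix $\gamma\in(0,\Delta_0/2]$ and $\theta>0$, and put $\Lambda=(1+3\gamma/\Delta_0)^2$. There is a constant $J$ such that the following hold wop.*

*(a) Every $E$ with $|E|\le\delta N$ satisfies $|\mathcal T(E)\setminus V_\gamma|\le\Lambda r_1$.*

*(b) For every $F\subset A_J$ with $1\le|F|\le r_1/\Lambda$, there is an $E$ with $|E|\le\delta N$ and $|(\mathcal T(E)\triangle F)\setminus V_\gamma|\le\theta r_1$.*

**Lemma 3 (later updates).** *Fix $\gamma',\theta\in(0,1)$ and $J$, and put $\Lambda'=(1-\gamma')^{-4}$. The following hold wop, with $C'$ depending only on $\gamma'$.*

*(a) Every $E$ with $|E|\le\omega N$ satisfies $|\mathcal T(E)\setminus V_{\gamma'}|\le\Lambda'\phi(|E|)$.*

*(b) For every integer $r\le\omega N$ and every $F$ with $1\le|F|\le\phi(r)/\Lambda'$, there is an $E\subset A_J$ with $|E|=r$ such that*
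$$|(\mathcal T(E')\triangle F)\setminus V_{\gamma'}|\le C'\theta^2\phi(r)\qquad\text{whenever }|E'\triangle E|\le\theta r.$$

Write $E_t=\mathcal T^t(E_0)$. Working backwards in time, we can now construct a slow probe.

**Lemma 4.** *Put $s_1=\lfloor r_1/\Lambda\rfloor$ and $s_{t+1}=\lfloor\phi(s_t)/\Lambda'\rfloor$. Suppose that $s_k\ge1$, where $k$ may depend on $N$. Suppose also that whp $|V_\gamma|=o(s_1)$ and $|V_{\gamma'}|=o(s_k)$. Then whp some $E_0$ with $|E_0|\le\delta N$ has $E_k\ne\emptyset$.*

### 3.2. Proof of Theorem 1

Define $r_{t+1}=\phi(r_t)$, regarded as a function of $\alpha$. Then
$$\frac{r_k}N=\alpha^{2^k-1}\beta_\delta^{-2^k}\prod_{t=1}^{k-1}\Big(8b\ln\frac N{r_t}\Big)^{2^{k-1-t}}.$$
At $\alpha_k=\nu M_k/N^d$, induction on $t$ gives $\ln(N/r_t)\sim\frac{2^t-1}{2^k-1}\ln N$. Hence $r_k(\alpha_k)\to1$.

On $[0,N/2]$ the function $\phi$ is increasing and $\phi(r)/r^2$ is decreasing. It is also linear in $\alpha$. Consequently $r_k(\alpha)/\alpha$ is nondecreasing for small $\alpha$. Moreover, inserting a factor $1+O(\gamma)$ in each step of the recursion changes $r_k$ by a factor $1+O(\gamma)$. In part (i) we take $\gamma'=\gamma$ small in terms of $\eta,k,n,\delta$.

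**Part (i), lower bound.** Since $(n,k)\ne(3,1)$, we have $M_k\ge N^{5/3-o(1)}$, so the stated range of $M$ is nonempty. In this range $\alpha\le N^{-c}$, and (5) shows that $V_\gamma=\emptyset$ wop. By Lemmas 2(a) and 3(a), wop every $E_0$ with $|E_0|\le\delta N$ satisfies
$$|E_k|\le(1+C\gamma)r_k\le(1+C\gamma)(1-\eta+o(1))<1.$$
The target is a fixed point because $V_\gamma=\emptyset$. A union bound over the at most $N^d$ choices of target proves the claim for all messages.

**Part (i), upper bound.** Let $M\ge(1+\eta)M_k$. Passing to subsequences, we may assume that $\alpha\to0$ or that $\alpha\ge c$.

Suppose that $\alpha\to0$. Then $r_k\ge1+\eta-o(1)$. This forces $r_t\ge N^{1/3}$ for $t<k$, so rounding at those times is negligible, and
$$s_k\ge\lfloor(1-C\gamma)r_k\rfloor\ge\max(1,\,cN\alpha^{2^k}).$$
By (5), $\mathbb E|V_\gamma|=o(s_k)$. Markov's inequality and Lemma 4 show that whp the target is not attracting.

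Suppose that $\alpha\ge c$. For fixed $j$, the vector $(g_i(\emptyset)/\sqrt\alpha)_{i\le j}$ is a normalized sum of $M$ i.i.d. centered vectors. Their third moments are bounded and their covariance tends to the identity. By the central limit theorem, the target is a fixed point with probability at most $\mathbb P(y\le c^{-1/2})^j+o(1)$, where $y$ is standard Gaussian. Now let $j\to\infty$.

**Part (ii).** Here $d=2$, and $|g_i(E)|\le\sum_\mu m_\mu(E)^2+CM/N$. For a unit vector $x\in\mathbb R^M$, consider
$$\max_{|E|\le\delta N}\sum_\mu x_\mu m_\mu(E).$$
Its mean is at most $\mathcal E(0,|x|)/2\le\sqrt{W(\delta)}$, by Lemma 1(a), formula (A.1) and Cauchy–Schwarz. It is a convex $N^{-1/2}$-Lipschitz function of the message entries, so it exceeds its mean by $\theta$ with probability at most $Ce^{-c\theta^2N}$.

Take a union bound over a $\theta$-net of size $(3/\theta)^M$. If $M/N$ is below a small constant depending on $\theta$, then wop $|g_i(E)|\le W(\delta)+C\theta$ for all $i$ and all $|E|\le\delta N$. For small $\theta$ all fields $h_i(E)$ are therefore positive. A union bound over targets gives the lower bound.

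For the upper bound, take disjoint sets $B_1,B_2$ of size $\lfloor\delta N/2\rfloor$ that avoid neuron 1. Put $a_\mu=\sum_{l\in B_1}\xi^\mu_l$ and $y_j=\sum_\mu\xi_1^\mu a_\mu\xi_j^\mu$. Since $P(x)=x^2+1/3$, every $B\subset B_2$ satisfies
$$g_1(B_1\cup B)-g_1(B_1)-g_1(B)+g_1(\emptyset)=8N^{-2}\sum_{j\in B}y_j.$$
For $M\ge N$, whp $\|a\|_2^2\ge cMN$. Given $a$, the $y_j$ with $j\in B_2$ are i.i.d. and symmetric with variance $\|a\|_2^2$. Khintchine's inequality gives $\mathbb E(y_j)_+\ge c\|a\|_2$.

With $B=\{j\in B_2:y_j>0\}$, the right side is thus whp at least $c\sqrt{M/N}$. For $M\ge CN$ it follows that whp $\max_{|E|\le\delta N}|g_1(E)|>2$. Reversing all the signs $\xi^\mu_1$ reverses $g_1$. Hence some probe has $h_1<0$ with probability at least $1/2-o(1)$, which exceeds $\varepsilon$.

**Part (iii).** Enlarging $\delta$ cannot increase the capacity, so assume $\delta_n<\delta<1/4$. Then $G(0)>(1-2\delta)^d$. We use the inequality
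$$dx^{d-1}y-(d-1)x^d\le y_+^d\qquad(x\ge0),\tag{6}$$
which is an equality at $x=y_+$.

Apply the shell version of Lemma 1(a) with $\beta=0$, together with concentration and (6). This gives a constant $J$ and, whp, a set $E$ depending only on $\xi^1,\dots,\xi^J$ such that
$$|E|\le\delta N,\qquad\sum_{\mu\le J}|m_\mu(E)|^d\ge m(E)^d+c.$$
Whp every sign pattern occurs among the vectors $(\xi_i^\mu)_{\mu\le J}$. We can therefore choose $i$ with $\xi_i^\mu m_\mu(E)^d\le0$ for all $\mu\le J$. The target and these $J$ messages together contribute a negative amount to $h_i(E)$, and the remaining contribution is conditionally symmetric. For every $M\ge J$, retrieval thus fails with probability at least $1/2-o(1)$. ∎

### 3.3. Proof of Theorem 2

Take $\gamma=\Delta_0/2$ and $\gamma'=\sqrt{1-\eta/2}$. By (5), whp $|V_\gamma|=o(r_1)$ and $V_{\gamma'}=\emptyset$. In particular, the target is a fixed point.

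For constants $K_1,K_2>0$, let $x_1=K_1r_1$ and $x_{t+1}=K_2\phi(x_t)$. Put $a=\ln(1/\alpha)$ and $y_t=\ln(N/x_t)$. Then $a\to\infty$ and
$$y_1=a+O(1),\qquad y_{t+1}=2y_t+a-\ln y_t+O(1).$$
By induction $1\le y_t\le3^ta$. The increments of $2^{-t}(y_t+a)$ are therefore $O(2^{-t}(t+\ln a))$, and
$$y_t+a=2^t\big(a+O(\ln a)\big)$$
uniformly in $t$. Hence $x_t<1$ for $t>t_*+o(1)$, and $x_t\ge1$ for $1\le t\le t_*-o(1)$.

With $(K_1,K_2)=(2\Lambda,\Lambda')$, Lemmas 2(a) and 3(a) give $|E_t|\le x_t$ for all probes and all $t$. This proves the upper bound. With $(K_1,K_2)=(1/(2\Lambda),1/(2\Lambda'))$, we have $s_t\ge x_t$ as long as $x_t\ge1$. Lemma 4 then proves the lower bound. ∎

## 4. Evaluation of the capacity

The theorems are asymptotic, and we report no simulations. This section makes their constants more concrete. The first two cases of (4) are
$$\widehat C_\delta^{(1)}\sim\frac{\beta_\delta^2N^{n-2}}{(2n-3)!!}\quad(n\ge4),\qquad\widehat C_\delta^{(2)}\sim\frac{N^{n-4/3}}{(2n-3)!!}\Big(\frac{3\beta_\delta^4}{8b\ln N}\Big)^{1/3}\quad(n\ge3).$$

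Put $\mathcal E_0=\mathcal E(1,0)$. Taking $x=0$, and separately splitting the maximum in (3), we get
$$\beta\mathcal E_0\le G(\beta)\le\beta\mathcal E_0+W(\delta).$$
Two states in the ball have overlap $q\ge1-4\delta$, so
$$\kappa'(1-4\delta)(1-q)\le1-\kappa(q)\le b(1-q).$$
The Sudakov–Fernique inequality (Appendix A) thus compares $\mathcal H_N$ in both directions with multiples of $\sum_jy_j\sigma_j$, where the $y_j$ are independent standard Gaussians. The expected maximum of this sum over the ball is $(2\mathcal I(\delta)+o(1))N$, where $\mathcal I(\delta)$ is the Gaussian density at its $\delta$-quantile. Therefore
$$\frac{(1-2\delta)^d-2\ln(1/\delta)(2\delta)^d}{2\sqrt b\;\mathcal I(\delta)}\le\beta_\delta\le\frac{(1-2\delta)^d}{2\sqrt{\kappa'(1-4\delta)}\;\mathcal I(\delta)}.\tag{7}$$
In particular, $\beta_\delta^{-2}\sim8b\,\delta^2\ln(1/\delta)$ as $\delta\to0$.

**Table 1.** The bounds (7) on $\beta_\delta$ for $n=3$, where $\kappa(q)=(1+2q^2)/3$, at four of the radii used in [3].

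| $\delta$ | 0.01 | 0.02 | 0.05 | 0.1 |
|---|---|---|---|---|
| lower | 15.5 | 8.1 | 3.1 | 1.1 |
| upper | 16.0 | 8.6 | 3.9 | 2.1 |

## 5. Related works

### 5.1. Capacities of Hopfield networks and DAM networks

For random errors, R. McEliece et al. [4] obtained the one-step capacity $(1-2\delta)^2N/(2\ln N)$ of the Hopfield network. S. Venkatesh and P. Baldi [5] treated one-step correction in higher-order outer-product networks, and D. Burshtein [6] showed that iteration removes the factor $(1-2\delta)^{2(n-1)}$. M. Demircigil et al. [7] proved the fixed-point bound of [2] for a closely related update rule. All these capacities have order $N^{n-1}/\ln N$. Theorem 1 shows that, for $n\ge3$, no fixed number of updates attains this order against arbitrary errors.

The closest work on arbitrary errors is that of J. Komlós and R. Paturi [8]. For $n=2$ and $M<N/(4\ln N)$, they proved attraction from distance $0.024N$ in $O(\ln\ln N)$ steps. The idea of following the number of errors through a contraction estimate that is uniform over error sets comes from their paper. For $n\ge3$, Lemmas 2–4 give the exact contraction and show that a single probe attains it at every step. C. Newman [9] proved the existence of energy barriers around the messages at loads of order $N^{n-1}$, which concerns approximate retrieval.

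More recently, K. Mimura et al. [10] analysed retrieval from random probes by the generating functional method. M. Gaikwad [11] proved asynchronous convergence and adversarial robustness under separation and interference hypotheses. For random messages, Theorem 1 shows that the signal in (2) can dominate the interference throughout a ball of linear radius only if $M=O(N^{n-2})$. We know of no earlier matching bounds for $\widehat C_\delta^{(k)}$.

### 5.2. Other related works

The process $\mathcal H_N$ is a mixed $p$-spin Hamiltonian. The existence of the limit in Lemma 1(a) uses the superadditivity idea of F. Guerra and F. Toninelli [12]. Lemma 5 below adapts the universality arguments of S. Chatterjee [13] and of P. Carmona and Y. Hu [14]. We apply Lindeberg's replacement to exponential moments, so that the conclusion survives a union bound over prescribed error sets. The upper bound on $W$ is the level-1 inequality of Boolean analysis [15].

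## 6. Conclusion

For $n\ge3$ and $\delta<\delta_n$, we found the order of the worst-case capacity for every fixed number of synchronous updates, and its exact constant unless $(n,k)=(3,1)$. The first update is governed by a spin-glass optimization over the ball of probes. Each later update is governed by the explicit map $\phi$, which roughly squares the error fraction.

We have not determined the constant for $(n,k)=(3,1)$, where $M$ is too small for our Gaussian comparison. The case $\delta=\delta_n$ and the multi-step capacity for $\delta_n<\delta\le1/4$ also remain open. For $\delta>1/4$ the balls around two random messages intersect whp, so both messages cannot be attracting.

## Appendix A. Proof of Lemma 1

We use three standard facts [16,17] throughout the paper.

- **Sudakov–Fernique.** If two Gaussian vectors have equal means, and all increments of the first have variance at most that of the corresponding increments of the second, then the expected maximum of the first is at most that of the second.
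- **Gaussian concentration.** A $K$-Lipschitz function $Q$ of independent standard Gaussians satisfies $\mathbb Ee^{\lambda(Q-\mathbb EQ)}\le e^{\lambda^2K^2/2}$.
- **Convex concentration.** A convex $K$-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/K^2}$.

**(a)** Let $N=N_1+N_2$. The product of the balls in dimensions $N_1$ and $N_2$ lies in the ball in dimension $N$. Two states of this product have block overlaps $q_1,q_2\ge1-4\delta>0$. Since $\kappa$ is convex on $[0,1]$,
$$N\kappa\big((N_1q_1+N_2q_2)/N\big)\le N_1\kappa(q_1)+N_2\kappa(q_2),$$
with equality for identical states. Conditionally on the $\zeta^\mu$, apply Sudakov–Fernique to $\mathcal H_N$ and the sum of independent processes $\mathcal H_{N_1},\mathcal H_{N_2}$. This gives $a_N\ge a_{N_1}+a_{N_2}$. As $a_N=O(N)$, Fekete's lemma proves the first claim.

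Let $Q(\sigma)$ be the function maximized in (3). Its maximum over any fixed set has sub-Gaussian fluctuations of order $\sqrt N$. Hence, for some deterministic $j\le\delta N$, its expected maximum over $|E|=j$ is $a_N-o(N)$. If $j\ge(\delta-\theta)N$, we are done.

Otherwise take an independent vector $\pi$ of i.i.d. signs with $(1-2j/N)\mathbb E\pi_i=1-2\delta+\theta$. For every value of $\pi$, the process $\sigma\mapsto Q(\sigma\pi)$ has the law of $Q$, where the product is coordinatewise. This process is therefore independent of $\pi$.

If $\sigma^*$ maximizes it over $|E|=j$, then $\sigma^*\pi$ lies in the shell except with probability $e^{-cN}$. The exceptional event is negligible because $\mathbb E\max Q^2=O(N^2)$. So the expected maximum over the shell is $a_N-o(N)$.

**(b)** Group the neurons by the value of $(\zeta_i^\mu)_{\mu\le J}$, and let $p(z)$ be the fraction of the group $-z$ that lies in $E$. The law of large numbers gives
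$$\mathcal E(0,x)=\sup_{0\le p\le1,\ \mathbb Ep\le\delta}\ d\sum_\mu x_\mu^{d-1}\cdot2\,\mathbb E[p(z)z_\mu].\tag{A.1}$$
Maximizing over $x$ by (6), and reflecting coordinates of $z$ where necessary, we obtain $G(0)=W(\delta)$.

The choice $p=4\delta\,1\{z_1=z_2=1\}$ gives the lower bound on $W$. For the upper bound, let $\mathbb Ep=\delta'\in(0,\delta]$ and $y=\mathbb E[p(z)z]/\delta'$. By Jensen's inequality,
$$e^{\|y\|_2^2}\le\mathbb E[p(z)e^{\langle y,z\rangle}]/\delta'\le e^{\|y\|_2^2/2}/\delta'.$$
Since $|y_\mu|\le1$, it follows that $\sum_\mu|2\delta'y_\mu|^d\le2\ln(1/\delta')(2\delta')^d$. The right side increases on $(0,1/4]$. The statements on $\delta_n$ follow from the two bounds and $2\ln6<4$.

**(c)** The function $G$ is convex, and $\beta\mathcal E(1,0)\le G(\beta)\le\beta\mathcal E(1,0)+W(\delta)$. Also $\mathcal E(1,0)=\sup_Na_N(1,0)/N>0$. Thus $G$ is continuous, starts below $(1-2\delta)^d$, and tends to infinity. Convexity makes the root unique. ∎

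## Appendix B. Gaussian comparison

We keep the assumptions $M\ge N^{3/2}$ and $\alpha\to0$.

### B.1. Decomposition of the field

Fix an integer scale $r$ with $N^{1/3}\le r\le N/4$, and consider error sets of size at most $2r$. All estimates are uniform in $r$. Put
$$\rho=r/N,\qquad D=r\ln(N/r),\qquad\ell=2\lceil\omega r\rceil,\qquad U=\ln N.$$
Then $\ell=o(r)$ and $\ell\ln(eN/\ell)=o(D)$, and there are at most $e^{CD}$ error sets.

Call a unit vector *sparse* if it has at most $\ell$ nonzero entries. Let $\|y\|_{(j)}$ be the Euclidean norm of the $j$ entries of $y$ largest in absolute value. For fixed $\theta\in(0,1)$, there is a net of $e^{o(D)}$ sparse unit vectors such that $\|y\|_{(\ell)}\le(1-\theta)^{-1}\max_w\langle w,y\rangle$ for all $y$, with $w$ ranging over the net.

For a message $\xi$, put $u=N^{-1/2}\sum_j\xi_j$ and $v_E=r^{-1/2}\sum_{j\in E}\xi_j$. Thus $\langle\xi,\sigma_E\rangle/\sqrt N=u-2\sqrt\rho\,v_E$. A superscript $(i)$ means that the index $i$ is omitted from a sum, and $[y]$ denotes $y$ clipped to $[-U,U]$. Define
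$$f(y)=\frac{P(\sqrt Ny)}{\sqrt{\nu N^d}},\qquad\Psi(u,v)=\frac{f([u])-f([u]-2\sqrt\rho\,[v])}{\sqrt\rho},$$
$$X_i(E)=M^{-1/2}\sum_\mu\xi_i^\mu\,\Psi\big(u_\mu^{(i)},v_{\mu,E}^{(i)}\big),\qquad Z(E)=\sqrt{\alpha\rho}\,X(E).$$
The coefficients of $f$ converge to those of $y^d/\sqrt\nu$. The function $\Psi$ is a polynomial of degree $d$ in $[u],[v]$ with bounded coefficients.

Let $I(E)=\{\mu:|v_{\mu,E}|>U-1\}$. Wop, for all $r$ and $E$,
$$\max_\mu|u_\mu|\le U^{2/3},\qquad\sum_{\mu\in I(E)}v_{\mu,E}^2\le CD.\tag{B.1}$$
The first bound follows from Hoeffding's inequality. For the second, $\mathbb Ee^{v_E^2/8}\le\sqrt2$ implies
$$\mathbb E\exp\big(v_E^2\,1\{|v_E|>U-1\}/16\big)\le1+\sqrt2\,e^{-(U-1)^2/16}.$$
The product of these bounds over $M\le N^d$ messages is at most 2. Markov's inequality and a union bound over $r$ and $E$ finish the proof of (B.1).

On this event,
$$h_i(E)=m(E)^d+g_i(\emptyset)-Z_i(E)+R_i(E)+O(1/N),\tag{B.2}$$
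where $R_i(E)$ restores the part removed by clipping:
$$R_i(E)=\sqrt{\frac\nu{N^d}}\sum_{\mu\in I(E)}\xi_i^\mu\Big\{f\big(u_\mu^{(i)}-2\sqrt\rho\,v^{(i)}_{\mu,E}\big)-f\big(u_\mu^{(i)}-2\sqrt\rho\,[v^{(i)}_{\mu,E}]\big)\Big\}.$$

### B.2. Comparison of maxima

With independent standard Gaussians $y_j$, set
$$X^*(E)=\frac{\mathcal H_N(\sigma_E)-\mathcal H_N(\sigma_\emptyset)}{\sqrt r},\qquad X^\circ(E)=2\sqrt{b/r}\sum_{j\in E}y_j.$$
The processes $X$, $X^*$ and $X^\circ$ all vanish at $\emptyset$.

**Lemma 5.** *Fix a sparse unit vector $w$, a nonempty family $\mathcal S$ of pairs of error sets, and a function $\psi:\mathcal S\to\mathbb R$. For a process $Y$ put*
$$\mathcal M(Y)=\max_{(E,E')\in\mathcal S}\big[Y(E)-Y(E')+\psi(E,E')\big].$$
*For each $\theta\in(0,1)$ and all large $N$, uniformly in $r,w,\mathcal S,\psi$,*
$$\mathbb P\big(|\mathcal M(\langle w,X\rangle)-\mathbb E\mathcal M(X^*)|>\theta\sqrt D\big)\le e^{-c_\theta D}.$$
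*This remains true if a prescribed set of at most $N$ messages is omitted from the sum defining $X$. For $r\le\omega N$, it also holds with $X^\circ$ in place of $X^*$.*

*Proof.* **One message.** The term $Y(E)=\sum_iw_i\xi_i\Psi(u^{(i)},v_E^{(i)})$ is centered. Since $\|w\|_1\le\sqrt\ell$,
$$Y(E)=\langle w,\xi\rangle\Psi(u,v_E)+O\big(\sqrt{\ell/r}\,(1+|[u]|+|[v_E]|)^d\big).$$
In particular,
$$|Y(E)|\le CU^d(1+|\langle w,\xi\rangle|).\tag{B.3}$$

Removing the support of $w$ from $u$ and $v_E$ changes them by $o(1)$ in every fixed $L^p$, and makes them independent of $\langle w,\xi\rangle$. Hence
$$\mathbb E\,Y(E)Y(E')=\mathbb E\,\Psi(u,v_E)\Psi(u,v_{E'})+o(1).$$
Dropping the clipping costs $o(1)$. The sums $u,v_E,v_{E'}$ have coefficients at most $r^{-1/2}$, so their mixed moments of fixed order differ from the Gaussian ones by $o(1)$. By the definition of $\kappa$, the covariances of $Y$ and $X^*$ therefore agree up to a uniform $o(1)$.

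Furthermore,
$$\operatorname{Var}\big(X^*(E)-X^*(E')\big)=\frac{2N}r\Big(1-\kappa\Big(1-\frac{2|E\triangle E'|}N\Big)\Big)\le\frac{4b\,|E\triangle E'|}r.$$
For $r\le\omega N$ the inequality is an equality up to $o(1)$. In that range the covariances of $X^*$ and $X^\circ$ also agree up to $o(1)$, and the rest of the proof applies to either process.

**Replacement.** Regard the differences over pairs as vectors indexed by $\mathcal S$. Let $L=K\sqrt D$ with $K$ a large constant, and put
$$\Theta(z)=L^{-1}\ln\sum_{x\in\mathcal S}e^{L(z_x+\psi_x)}.$$
This differs from the maximum by at most $C\sqrt D/K\le\theta\sqrt D/4$.

Fix $z$, and let $\langle\cdot\rangle$ denote averaging over $\mathcal S$ with weights proportional to $e^{L(z_x+\psi_x)}$. For $|\lambda|\le L$, put $a=\lambda/L$ and $t=L/\sqrt M\le KN^{-1/4}$. Then
$$e^{\lambda\Theta(z+Y/\sqrt M)-\lambda\Theta(z)}=\chi(t),\qquad\chi(s)=\langle e^{sY}\rangle^a.$$
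Differentiation and Jensen's inequality give
$$|\chi'''(s)|\le C\langle|Y|^3e^{sY}\rangle\langle e^{sY}\rangle^{a-1}\le C\langle|Y|^3e^{sY}\rangle\langle e^{(a-1)sY}\rangle.$$
By (B.3) and Cauchy–Schwarz, the expectation of the last expression is $O(U^{3d})$ for $0\le s\le t$. Thus, uniformly in $z$,
$$\mathbb E\chi(t)=1+\frac{t^2}2\big(a\,\mathbb E\langle Y^2\rangle+a(a-1)\,\mathbb E\langle Y\rangle^2\big)+o(t^2).$$

The same expansion holds for $X^*$, and its explicit term depends only on covariances. Replacing one message term by an independent copy of $X^*$ therefore changes $\mathbb Ee^{\lambda\Theta}$ by a factor $1+o(t^2)$. Inserting a copy in place of an omitted message costs a factor $1+O(t^2)$. The total factor is
$$\exp\big(o(Mt^2)+O(Nt^2)\big)=e^{o(D)}.$$

The variances of $X^*$ are bounded, so Gaussian concentration gives
$$\mathbb Ee^{\lambda\Theta(\langle w,X\rangle)}\le\exp\big(\lambda\,\mathbb E\Theta(X^*)+C\lambda^2+o(D)\big).$$
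Markov's inequality with $\lambda=\pm c\theta\sqrt D$ completes the proof. ∎

## Appendix C. Proofs of Lemmas 2–4

We use two elementary observations. If $\|y\|_{(j)}^2<jc^2$, then at most $\|y\|_{(j)}^2/c^2$ entries of $y$ have absolute value at least $c$. Next, let $w_F=1_F/\sqrt{|F|}$ for $1\le|F|\le\ell/2$. Expanding the square on a set that contains $F$ gives
$$\|y-a\,w_F\|_{(\ell/2)}^2\le\|y\|_{(\ell)}^2-2a\langle w_F,y\rangle+a^2.\tag{C.1}$$
There are $e^{o(D)}$ vectors $w_F$, so Lemma 5 applies wop to all of them and to the net simultaneously.

### C.1. Proof of Lemma 2

Take $r=\lfloor\delta N\rfloor$. Then $D$ has order $N$, and $r_1=o(\ell)$. Put
$$S(E)=\sum_{\mu\in I(E)}|m_\mu(E)|^d,\qquad\Delta(E)=(1-2\delta)^d-S(E).$$
By (B.1), $|I(E)|\le CN/U^2$ and $\sum_{\mu\in I(E)}m_\mu(E)^2\le C$. For $\mu\notin I(E)$ we have $m_\mu(E)=o(1)$.

Consider a nonzero term of $R_i(E)$. Since $2\sqrt\rho\,U>|u_\mu^{(i)}|$, the clipped argument of $f$ lies between 0 and the unclipped one. On each half-line $f$ has constant sign, and $|f(y)|$ increases with $|y|$. The term therefore has absolute value at most $(|m_\mu(E)|+2/N)^d$. It also equals $\xi_i^\mu m_\mu(E)^d+o(1)$. Summing the first estimate gives $|R_i(E)|\le S(E)+o(1)$. For $|E|\le r$, (B.2) now yields
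$$h_i(E)\ge\Delta(E)+g_i(\emptyset)-Z_i(E)-o(1).\tag{C.2}$$

**Comparison with (3).** Fix a sparse unit vector $w$, a set $I$ of at most $N$ messages, and $x\in[-1,1]^I$ with $\|x\|_2\le C$. Let $\beta\in\{0,\beta_\delta\}$ and fix $\vartheta>0$. We claim that, except with probability $e^{-cN}$,
$$\left|\max_{|E|\le r}\Big[\frac{\beta\sqrt r}N\langle w,X(E)\rangle+d\sum_{\mu\in I}\operatorname{sign}(x_\mu)|x_\mu|^{d-1}m_\mu(E)\Big]-\frac{a_N(\beta,|x|)}N\right|\le\vartheta.\tag{C.3}$$

First, $\sum_{\mu\in I}|\langle w,\xi^\mu\rangle|\le3N$ except with probability $e^{-N}$. By (B.3), omitting $I$ then changes $\langle w,X\rangle$ by $O(U^dN/\sqrt M)=o(\sqrt N)$.

Next, condition on the messages in $I$. Lemma 5 replaces the maximum by its Gaussian expectation; this step is unnecessary when $\beta=0$. That expectation is a convex $C/\sqrt N$-Lipschitz function of the entries of the conditioned messages, with mean $a_N(\beta,|x|)/N$. Convex concentration proves (C.3). The same argument applies when the maxima in (C.3) and (3) are restricted to a shell.

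**Part (a).** The pair consisting of $I(E)$ and $(m_\mu(E))_{\mu\in I(E)}$ has at most $e^{O(N/\ln N)}$ possible values. Apply (C.3) to all of them and to all $w$ in the net. For each $E$, choose $I=I(E)$ and $x_\mu=m_\mu(E)$. By Lemma 1(a),
$$a_N(\beta,|x|)/N\le G(\beta)+(d-1)\sum_\mu|x_\mu|^d.$$
Also $\beta_\delta\sqrt r\,X/N=Z/\sqrt{r_1}$. The choices $\beta=0$ and $\beta=\beta_\delta$ therefore show that wop, for all $|E|\le r$,
$$\Delta(E)\ge\Delta_0-o(1),\qquad\|Z(E)\|_{(\ell)}\le(\Delta(E)+o(1))\sqrt{r_1}.\tag{C.4}$$
By (C.2), each $i\in\mathcal T(E)\setminus V_\gamma$ has $Z_i(E)\ge\Delta(E)-\gamma-o(1)$. By (C.4), there are at most $\Lambda r_1$ such neurons.

**Part (b).** Fix $\vartheta\in(0,\gamma/8)$. Choose $J$ and $x\in[0,1]^J$ that attain $G(\beta_\delta)$ to within $\vartheta/2$. Choose a shell on which $m(E)^d\le(1-2\delta)^d+\vartheta$.

Apply the shell version of (C.3) with $I=\{1,\dots,J\}$ and accuracy $\vartheta/4$, and then use Lemma 1(a) and (6). Wop, for every $F$ with $1\le|F|\le\ell/2$, some $E$ in the shell satisfies
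$$\frac{\langle w_F,Z(E)\rangle}{\sqrt{r_1}}+S_J\ge(1-2\delta)^d-\vartheta,\qquad S_J=\sum_{\mu\le J}m_\mu(E)_+^d.$$
Write $S=S(E)$ and $\Delta=\Delta(E)$. We have $S_J\le S+o(1)$, and comparison with (C.4) gives
$$S-S_J\le\vartheta+o(1),\qquad\langle w_F,Z(E)\rangle\ge(\Delta-\vartheta-o(1))\sqrt{r_1}.$$
By (C.1) and (C.4),
$$\|Z(E)-\Delta\sqrt{r_1}\,w_F\|_{(\ell/2)}^2\le3\vartheta r_1.\tag{C.5}$$

For $i\in A_J$, the messages $\mu\le J$ with $m_\mu(E)>0$ contribute $-S_J+o(1)$ to $R_i(E)$. All others contribute at most $S-S_J+o(1)$ in total. Hence
$$h_i(E)\le\Delta+3\vartheta+g_i(\emptyset)-Z_i(E)+o(1)\qquad(i\in A_J).\tag{C.6}$$

Now let $F\subset A_J$ and $|F|\le r_1/\Lambda$. The vector $\Delta\sqrt{r_1}\,w_F$ is at least $\Delta+2\gamma$ on $F$ and vanishes elsewhere. By (C.2) and (C.6), it differs from $Z(E)$ by at least $\gamma/2$ at each neuron of $(\mathcal T(E)\triangle F)\setminus V_\gamma$. By (C.5), there are at most $12\vartheta r_1/\gamma^2$ such neurons. Take $\vartheta\le\theta\gamma^2/12$. ∎

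### C.2. Proof of Lemma 3

Let $N^{1/3}\le r\le\omega N$, and write $\phi=\phi(r)=8b\alpha\rho D$. Note that $\phi=o(\ell)$. By the mean value theorem and (B.1),
$$|R_i(E)|\le CN^{-d/2}\sum_{\mu\in I(E)}\sqrt\rho\,|v_{\mu,E}|\big(U+\sqrt\rho\,|v_{\mu,E}|\big)^{d-1}\le\frac{C\sqrt\rho}N\sum_{\mu\in I(E)}v_{\mu,E}^2=o(1).$$
The second inequality uses $d\ge2$, $U\le2|v_{\mu,E}|$ and $|v_{\mu,E}|\le2\sqrt r$. Thus, for $|E|\le2r$,
$$h_i(E)=1+g_i(\emptyset)-Z_i(E)+o(1).\tag{C.7}$$

We need three estimates for $X^\circ$.

1. Its expected maximum over $|E|\le r$ is at most $(1+o(1))\sqrt{8bD}$. Indeed, there are $e^{(1+o(1))D}$ variables, each of variance at most $4b$.
2. The expected maximum of $X^\circ(E)-X^\circ(E')$ over $|E\triangle E'|\le\theta r$ is at most $(\theta+o(1))\sqrt{8bD}$. Here there are $e^{(\theta+o(1))D}$ distinct variables, each of variance at most $4b\theta$.
3. If $|A|\ge cN$, its expected maximum over $E\subset A$ with $|E|=r$ is at least $(1-o(1))\sqrt{8bD}$. To see this, take $r$ disjoint blocks of size $\lfloor|A|/r\rfloor$ in $A$, and select the largest $y_j$ in each.

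Transfer these estimates by Lemma 5. For the third, first condition on $\xi^1,\dots,\xi^J$. Wop $|A_J|\ge2^{-J-1}N$, and by (B.3) these messages contribute $o(1)$ to $\langle w,X\rangle$. We obtain wop, for all $r$ and all $F$ with $1\le|F|\le\ell/2$,
$$\max_{|E|\le r}\|Z(E)\|_{(\ell)}\le(1+o(1))\sqrt\phi,\tag{C.8}$$
$$\max_{|E\triangle E'|\le\theta r}\|Z(E)-Z(E')\|_{(\ell)}\le(\theta+o(1))\sqrt\phi,\tag{C.9}$$
$$\max_{E\subset A_J,\ |E|=r}\langle w_F,Z(E)\rangle\ge(1-o(1))\sqrt\phi.\tag{C.10}$$

**Part (a).** By (C.7), each $i\in\mathcal T(E)\setminus V_{\gamma'}$ has $Z_i(E)\ge1-\gamma'-o(1)$. If $|E|\ge N^{1/3}$, apply (C.8) with $r=|E|$. Otherwise take $r=\lceil N^{1/3}\rceil$. Then $\phi\to0$, so $\mathcal T(E)\setminus V_{\gamma'}$ is empty.

**Part (b).** The hypothesis forces $r\ge N^{1/3}$. Let $E$ attain the maximum in (C.10). By (C.1) and (C.8),
$$\|Z(E)-\sqrt\phi\,w_F\|_{(\ell/2)}=o(\sqrt\phi).$$
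By (C.9), every $E'$ with $|E'\triangle E|\le\theta r$ then satisfies
$$\|Z(E')-\sqrt\phi\,w_F\|_{(\ell/2)}\le2\theta\sqrt\phi.$$
The vector $\sqrt\phi\,w_F$ is at least $1+2\gamma'$ on $F$ and vanishes elsewhere. By (C.7), it differs from $Z(E')$ by at least $\min(\gamma',1-\gamma')/2$ at each neuron of $(\mathcal T(E')\triangle F)\setminus V_{\gamma'}$. There are therefore at most $C'\theta^2\phi$ such neurons. ∎

### C.3. Proof of Lemma 4

Choose $\theta\in(0,1)$ with $4\Lambda'C'\theta\le1$. Take $J$ from Lemma 2, applied with accuracy $\theta/(4\Lambda)$. The sequence $s_t$ decreases, because $\phi(r)\le8b\alpha r$, and $s_1\le\omega N$.

Pick any $F_k\subset A_J$ of size $s_k$. For $t=k-1,\dots,1$, apply Lemma 3(b) with $F=F_{t+1}$ and $r=s_t$ to obtain $F_t\subset A_J$ of size $s_t$. Finally, apply Lemma 2(b) to $F_1$ to obtain $E_0$.

Since $r_1\le2\Lambda s_1$,
$$|E_1\triangle F_1|\le\theta s_1/2+|V_\gamma|\le\theta s_1.$$
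Suppose that $|E_t\triangle F_t|\le\theta s_t$ for some $t<k$. Since $\phi(s_t)\le2\Lambda's_{t+1}$,
$$|E_{t+1}\triangle F_{t+1}|\le2\Lambda'C'\theta^2s_{t+1}+|V_{\gamma'}|\le\theta s_{t+1}.$$
Thus $|E_k\triangle F_k|<|F_k|$, and $E_k\ne\emptyset$. ∎
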